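# Finite termination of exact linesearch quasi-Newton methods built from a limited number of gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact linesearch quasi-Newton methods, in exact arithmetic, for minimizing a strictly convex quadratic function of $n$ variables. Each Hessian approximation is positive definite and differs from a fixed matrix by a term built from at most $m$ gradients, with coefficients that may depend on the whole history. If the $m$ latest gradients are used, $2\le m<n$, then the optimal number of iterations to termination is $n+\Theta(n/m)$. The lower bound holds for every method on almost every problem. No rule for selecting which gradients to keep makes both the memory and the number of extra iterations bounded.

We also show that the two latest gradients suffice to attain, in $2k+1$ iterations, the classical error bound for $k$ iterations of preconditioned conjugate gradients, when $k$ and a bound on the condition number are given.

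**Keywords:** quasi-Newton method, limited memory, exact linesearch, finite termination, lower bound.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^THx+c^Tx, \tag{QP}$$
where $H=H^T\succ0$. In exact arithmetic, the method of preconditioned conjugate gradients (PCG), with a preconditioner $M\succ0$, solves (QP) in at most $n$ iterations. We ask how much of this property remains for exact linesearch quasi-Newton methods with Hessian approximations
$$B_k=M+G_kT_kG_k^T\succ0, \tag{1}$$
where the columns of $G_k$ are at most $m$ of the gradients $g_0,\dots,g_k$.

The question comes from Ek and Forsgren [5]. They represent the Broyden class using only gradients as vector components, and give a larger class of this type whose directions are parallel to those of PCG. They observe that no gradient can be dropped if the directions are to stay parallel [5, Section 4.1]. Their limited-memory methods therefore either store a search direction [5, Theorem 4.4] or move the dropped gradients into the right-hand side [5, Theorem A.3].

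Parallel directions are sufficient for finite termination, but a method may also leave the PCG iterates and reach the solution by another route. We determine the order of the resulting delay. If the $m$ latest gradients are used, $2\le m<n$, then the smallest number $N$ of iterations that a method can guarantee satisfies
$$n+\frac{n}{3m}\le N\le n+\frac{24n}{m}. \tag{2}$$
We also give lower bounds for other ways of selecting the gradients. The limit $m$ applies only to the vectors that appear in (1), and the work and storage spent on computing $T_k$ are unrestricted. This strengthens the lower bounds, while our constructions should be read as existence results.

Termination with limited memory has been studied for L-BFGS by Nocedal [12] and by Bourhis et al. [2]. Kolda, O'Leary and Nazareth [10] show that BFGS is the only member of the Broyden class whose limited-memory version keeps $n$-step termination. Forsgren and Odland [7] characterize the approximations that give the PCG directions, and Ansari-Önnestam and Forsgren [1] remove the exact linesearch by using curvature along two directions. The terminating limited-memory methods in these works store steps or search directions, which (1) excludes.

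Fletcher's limited-memory steepest descent method [6], see also Curtis and Guo [3], does store only gradients. It uses them to choose steplengths along $-g_k$, whereas here the steplength is exact and the direction is chosen. We are not aware of earlier bounds on the delay for the class (1).

Section 2 defines the class of methods. The lower bounds are proved in Section 3, and terminating methods are constructed in Section 4. Section 5 shows that advance knowledge of the problem can remove the delay, and uses this to obtain the convergence rate for two gradients. Section 6 concludes.

### 1.1 Notation

The unit vectors are $e_1,\dots,e_n$. The spans of the first $j$ and the last $j$ of them are $\mathcal E_j$ and $\mathcal F_j$, with $\mathcal E_0=\{0\}$. For a subspace $\mathcal S$, let $\mathcal K_j(A,\mathcal S)=\mathcal S+A\mathcal S+\dots+A^{j-1}\mathcal S$. The solution of (QP) is $x_*$, and $\|v\|_H=(v^THv)^{1/2}$. The point $x_0$ is fixed, and "almost every problem" refers to Lebesgue measure on the pairs $(H,c)$.

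## 2. Background

### 2.1 Gradient-only methods

A *gradient-only method with memory $m$* has the following form.

**Algorithm 1.** Set $g_0=Hx_0+c$ and $\mathcal A_{-1}=\emptyset$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Choose $\mathcal A_k$ with $k\in\mathcal A_k\subseteq\mathcal A_{k-1}\cup\{k\}$ and $|\mathcal A_k|\le m$. Let $G_k$ have the columns $g_i$, $i\in\mathcal A_k$.
2. Choose a symmetric $T_k$ such that (1) holds, and solve $B_kp_k=-g_k$.
3. Set $\alpha_k=-g_k^Tp_k/p_k^THp_k$, $x_{k+1}=x_k+\alpha_kp_k$ and $g_{k+1}=g_k+\alpha_kHp_k$.

The choices may be arbitrary Borel functions of $x_0,g_0,\dots,x_k,g_k$. The method has a *window of length $m$* if $\mathcal A_k$ consists of the $m$ latest indices, or of all indices when $k<m$. We let $N$ be the first index with $g_N=0$, with $N=\infty$ if there is none.

The change of variables $\hat x=M^{1/2}x$ preserves this class, so we assume $M=I$ from now on.

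**Lemma 2.1.** *The directions that can be generated in step 2 are exactly the vectors $p$ in the range of $G_k$ with $g_k^Tp<0$.*

*Proof.* If $B_kp=-g_k$, then $p=-g_k-G_kT_kG_k^Tp$ and $g_k^Tp=-p^TB_kp<0$. Conversely, for such a $p$, the matrix
$$B_k=I-\frac{pp^T}{p^Tp}-\frac{g_kg_k^T}{g_k^Tp}$$
is positive definite, has the form (1) and maps $p$ to $-g_k$. ∎

We may thus describe a method by its directions. The selections in our constructions are made from semialgebraic families, so they can be taken to be Borel. Since all steplengths are positive,
$$\operatorname{span}\{g_{k-j},\dots,g_k\}=\operatorname{span}\{g_k,Hp_{k-1},\dots,Hp_{k-j}\}. \tag{3}$$

### 2.2 Background on quadratic problems

We use the following standard facts; see, e.g., Saad [14]. Let $\mathcal K_j=\mathcal K_j(H,\operatorname{span}\{g_0\})$, and let $r\le n$ be the first index with $\mathcal K_r=\mathcal K_{r+1}$. The PCG iterate $x_k^{PCG}$ minimizes $f$ over $x_0+\mathcal K_k$. It lies outside $x_0+\mathcal K_{k-1}$ for $1\le k\le r$, and $x_r^{PCG}=x_*$. If the condition number of $H$ is at most $\kappa$, then
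$$\|x_k^{PCG}-x_*\|_H\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|x_0-x_*\|_H. \tag{4}$$
For $m=1$, Algorithm 1 is steepest descent. Each step then reduces $\|x_k-x_*\|_H$ by at least the factor $(\kappa-1)/(\kappa+1)$, and this rate is attained [4].

For almost every problem $r=n$. The Lanczos process then gives an orthogonal $Q$ such that $Q^Tg_0=\gamma e_1$, $\gamma>0$, and $J=Q^THQ$ is tridiagonal with positive off-diagonal elements $\beta_1,\dots,\beta_{n-1}$. The map $(Q,\gamma,J)\mapsto(H,c)$ is smooth between manifolds of equal dimension, so it takes null sets to null sets. By Fubini's theorem, a Borel property holds for almost every problem if it holds for almost every $J$, for each fixed $Q$ and $\gamma$.

## 3. Lower bounds on the number of iterations

Fix a method, $Q$ and $\gamma$, and use the coordinates in which $H=J$ and $g_0=\gamma e_1$. As in classical lower bounds for first-order methods, we exploit that the elements of $J$ are revealed in order.

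For $0\le j\le n-1$, let $t_j$ be the first index with $g_{t_j}\notin\mathcal E_j$, when it exists. We have $g_k=\gamma e_1+J(x_k-x_0)$ and $x_k-x_0\in\operatorname{span}\{g_0,\dots,g_{k-1}\}$. Induction on $k$ gives $g_k\in\mathcal E_{k+1}$, so $t_j\ge j$. It also gives the following for $j\ge1$.

* **(P1)** The index $t_j$, the iterates up to $x_{t_j}$, and the gradients before $g_{t_j}$ depend only on the leading $j\times j$ block of $J$. Moreover, $x_{t_j}-x_0\in\mathcal E_j\setminus\mathcal E_{j-1}$.
* **(P2)** The vector $g_{t_j}$ lies in $\mathcal E_{j+1}$. Its first $j$ components depend only on that block. Its component $j+1$ is $\beta_j$ times a nonzero factor that depends only on that block.

In addition,
$$e_n^T(x_*-x_0)=\pm\gamma\beta_1\cdots\beta_{n-1}/\det J\ne0. \tag{5}$$
Hence, if the method terminates, all $t_j$ exist and $n-1\le t_{n-1}<N$.

The first lemma says that the method almost never makes certain determinants vanish. The reason is that each depends on an element of $J$ that has not yet been revealed.

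**Lemma 3.1.** *For almost every $J$ on which the method terminates, the matrices*
$$\big(e_{j-h+1}^TJ^hg_{t_i}\big)_{i,j=a}^{n-1},\qquad 1\le h\le a\le n-1,$$
*are nonsingular.*

*Proof.* Fix $h$ and $a$, and put $\psi_j=J^he_{j-h+1}$, so that the elements are $g_{t_i}^T\psi_j$. The vector $\psi_j$ has the properties stated for $g_{t_j}$ in (P2), its component $j+1$ being $\beta_{j-h+1}\cdots\beta_j$.

Let $D_j$ be the principal minor with indices $a,\dots,j$, and let $D_{a-1}=1$. In $D_j$, only the last diagonal element depends on $\beta_j$. Thus
$$D_j=\sigma_j\beta_j^2D_{j-1}+\sigma_j',$$
where $\sigma_j\ne0$, and $\sigma_j$, $\sigma_j'$ and $D_{j-1}$ are independent of $\beta_j$. If $D_{j-1}\ne0$, at most one positive $\beta_j$ gives $D_j=0$. The result follows from Fubini's theorem and induction on $j$. ∎

To measure how long gradients are kept, define
$$\pi_q(k)=\min\{i\in\mathcal A_k:i\ge q\},\qquad k\ge q.$$
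This is the oldest index in use at iteration $k$, disregarding the first $q$ indices. It is nondecreasing in $q$. It is also nondecreasing in $k$, since a dropped index never returns. We write $\pi_q^h$ for the $h$-fold composition.

**Proposition 3.2.** *Consider any gradient-only method. For almost every problem the following holds. If $N\le n+d$ for an integer $d\ge0$, and $h=2d+1$, then*
$$\pi_0^h(n-1)<h\qquad\text{and}\qquad\pi_q^h(n-1)<q+2h,\quad q=1,\dots,n-1. \tag{6}$$

*Proof.* Fix $d$ and $q$, and write $\pi=\pi_q$. Let $a=h$ if $q=0$, and $a=q+2h$ otherwise. There is nothing to prove if $a\ge n$, so let $a\le n-1$.

Call $J$ *bad* if $N\le n+d$, the conclusion of Lemma 3.1 holds, and $\pi^h(n-1)\ge a$. We show that two bad matrices cannot differ only in their last diagonal element. By Fubini's theorem, the bad matrices then form a null set.

Suppose that $J$ and $J'$ are bad, with $J-J'=\sigma e_ne_n^T$ and $\sigma\ne0$. Unprimed quantities refer to $J$. Put $\mathcal W_k=\operatorname{span}\{g_i:k\le i<N\}$ and
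$$\mathcal Y=J^h\mathcal W_a+\mathcal E_{a-h}.$$
We derive contradictory bounds on the dimension of $\mathcal Y\cap\mathcal F_h$.

*Step 1: the dimension is at most $d$.* We have
$$\dim\mathcal Y\le(n+d-a)+(a-h)=n-h+d.$$
The space $\mathcal W_a$ contains $g_{t_a},\dots,g_{t_{n-1}}$. By Lemma 3.1, the components $a-h+1,\dots,n-h$ of a vector in $J^h\mathcal W_a$ can take any values. The projection of $\mathcal Y$ on the first $n-h$ coordinates is therefore surjective. Its kernel is $\mathcal Y\cap\mathcal F_h$, so
$$\dim(\mathcal Y\cap\mathcal F_h)\le d. \tag{7}$$

*Step 2: the run on $J'$ gives $d+1$ independent vectors in $\mathcal F_h$.* Let $\tau=t_{n-1}$. By (P1) and (P2), the two runs agree up to and including $x_\tau$, $g_\tau$ and $\mathcal A_\tau$. Let $\mathcal S$ be the range of $G_\tau$.

The run on $J'$ makes at most $d+1$ further iterations. By induction, its direction at iteration $\tau+i$ lies in $\mathcal K_{i+1}(J',\mathcal S)$. Hence
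$$x_*'-x_\tau=\sum_{i=0}^d(J')^is_i,\qquad s_i\in\mathcal S,$$
and $g_\tau+\sum_{i=0}^d(J')^{i+1}s_i=0$. Define
$$z=g_\tau+\sum_{i=0}^dJ^{i+1}s_i. \tag{8}$$
The identity $J^{i+1}-(J')^{i+1}=\sum_{j=0}^iJ^j(J-J')(J')^{i-j}$ gives
$$z=\sum_{j=0}^d\zeta_jJ^je_n,\qquad\zeta_0=\sigma e_n^T(x_*'-x_\tau).$$
Here $\zeta_0\ne0$, by (5) for $J'$ and since $x_\tau-x_0\in\mathcal E_{n-1}$. The vectors $e_n,Je_n,\dots,J^{2d}e_n$ form a basis of $\mathcal F_h$. Consequently $z,Jz,\dots,J^dz$ are linearly independent and lie in $\mathcal F_h$.

*Step 3: these vectors lie in $\mathcal Y$.* Since the run on $J$ terminates,
$$J^{-1}g_i=x_i-x_*=-\sum_{j=i}^{N-1}\alpha_jp_j.$$
For $j\ge k\ge q$, the direction $p_j$ uses only gradients with index at least $\pi(k)$ or less than $q$. The latter lie in $\mathcal E_q$. Therefore
$$J^{-1}\mathcal W_k\subseteq\mathcal W_{\pi(k)}+\mathcal E_q,\qquad q\le k<N. \tag{9}$$
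In particular, $\mathcal U=\mathcal W_{\pi(\tau)}+\mathcal E_q$ contains both $J^{-1}g_\tau$ and $\mathcal S$. By (8), $J^{-1}z\in\mathcal K_{d+1}(J,\mathcal U)$. For $0\le l\le d$, repeated use of (9) now gives
$$J^{l-h}z\in\sum_{j=0}^{h-1}J^{-j}\mathcal U\subseteq\mathcal W_{\pi^h(\tau)}+\sum_{j=0}^{h-1}J^{-j}\mathcal E_q.$$
We have $\pi^h(\tau)\ge\pi^h(n-1)\ge a$. Also, $J^{h-j}\mathcal E_q\subseteq\mathcal E_{a-h}$ by the choice of $a$. Multiplication by $J^h$ shows that $J^lz\in\mathcal Y$ for $l=0,\dots,d$, which contradicts (7). ∎

**Theorem 3.3.** *Consider any gradient-only method with memory $m$. For almost every problem, either the method does not terminate, or $N=n+d$ with $d\ge0$ and the following hold.*

*(a) If the method has a window of length $m$, then $n\le m(2d+1)$.*

*(b) If $\mathcal A_k\subseteq\{0,\dots,q-1\}\cup\{k-w+1,\dots,k\}$ for all $k$, then $n\le q+(w+1)(2d+1)$.*

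*(c) For every way of choosing the sets $\mathcal A_k$,*
$$n\le(4d+2)\binom{m+2d}{2d+1}.$$

*Proof.* Let $h=2d+1$. In (a), $\pi_0^h(n-1)\ge n-1-h(m-1)$. In (b) we may assume $q<n$, and $\pi_q^h(n-1)\ge n-1-h(w-1)$. Comparison with (6) gives both claims. Part (c) follows from (6) and Lemma A.1 in the Appendix. ∎

Part (b) concerns the pattern of first and latest iterations used in [5, Section 4.3], where a search direction is also stored. Without that direction, keeping the first $o(n)$ gradients and a fixed number of recent ones leaves a delay proportional to $n$.

Part (c) shows that a fixed memory $m$ forces $d=\Omega(n^{1/m})$, and that a fixed delay $d$ forces $m=\Omega(n^{1/(2d+1)})$. Thus no gradient-only method with bounded memory terminates in $n+O(1)$ iterations.

## 4. Construction of terminating methods

The methods of this section have two phases. The first phase determines the action of $H$ on $\mathcal K_r$, and hence $x_*$. The second reaches $x_*$ along admissible directions. The difficulty lies in the second phase, since $x_*-x_k$ is in general outside the range of $G_k$.

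In the first phase, each $p_k$ is $-g_k$ plus a combination of earlier gradients. By induction, $g_k$ and $p_k$ lie in $\mathcal K_{k+1}\setminus\mathcal K_k$ for $k<r$. The method recognizes $r$ as the first index at which the gradients become linearly dependent. It then knows $Hp_k=(g_{k+1}-g_k)/\alpha_k$ for the basis $p_0,\dots,p_{r-1}$ of $\mathcal K_r$.

### 4.1 A window of length two

We remove one eigencomponent at a time, as gradient methods do when the steplengths are reciprocal eigenvalues; see [3, 6].

**Proposition 4.1.** *There is a method with a window of length two for which $N\le3r-2$ on every problem with $g_0\ne0$.*

*Proof.* The first phase consists of $r$ steepest descent steps. Afterwards, call an eigenvalue *active* if the current gradient $g$ has a component in its eigenspace. If at most two eigenvalues are active, at most two PCG steps finish. These are admissible with a window of length two.

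Otherwise, let $\lambda$ be the largest active eigenvalue and $v$ the component of $g$ in its eigenspace. Take a steepest descent step, with steplength $\alpha$ and new gradient $g^+$. Then $v^Tg^+=(1-\alpha\lambda)v^Tg<0$, because the Rayleigh quotient $1/\alpha$ is less than $\lambda$.

Since $g^Tg^+=0$, every $p=-g^+-\beta g$ is a descent direction. Let $g(\beta)$ be the gradient after the exact step along $p$. As $\beta\to\infty$, this step tends to zero, so $v^Tg(\beta)<0$ for large $\beta$. For the PCG value of $\beta$,
$$v^Tg(\beta)=(1-\lambda/\theta_1)(1-\lambda/\theta_2)\,v^Tg>0,$$
where $\theta_1,\theta_2\in(0,\lambda)$ are the Ritz values of $H$ on $\operatorname{span}\{g,Hg\}$. Some $\beta$ therefore gives $v^Tg(\beta)=0$.

These two iterations deactivate $\lambda$ and activate nothing. Hence $N\le r+2(r-2)+2$ for $r\ge2$, and $N=1$ for $r=1$. ∎

### 4.2 Longer windows

A direction $p$ that is nearly orthogonal to the gradient hardly moves the iterate, but by (3) it brings $Hp$ into the window. We use such steps to assemble the direction to $x_*$. In the next two lemmas, $g\ne0$ is the current gradient, $P=I-gg^T/g^Tg$ and $\hat H=PHP$.

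**Lemma 4.2.** *Assume that the last two steps were steepest descent steps, and that the subspace $\mathcal S$ contains the last three gradients. Then $P\mathcal K_j(H,\mathcal S)=\mathcal K_j(\hat H,P\mathcal S)$ for all $j\ge1$.*

*Proof.* For every $v$,
$$PHv=\hat HPv+\frac{g^Tv}{g^Tg}PHg. \tag{10}$$
Let $g=g_{k+2}$. Consecutive steepest descent gradients are orthogonal, and $Hg_k=(g_k-g_{k+1})/\alpha_k\in\mathcal S$. Hence
$$g^Tg_k=-\alpha_{k+1}g_{k+1}^THg_k=\frac{\alpha_{k+1}}{\alpha_k}\|g_{k+1}\|^2\ne0.$$
Taking $v=g_k$ in (10) gives $PHg\in\mathcal K_2(\hat H,P\mathcal S)$. Since $g\in\mathcal S$, (10) also gives
$$P\mathcal K_{j+1}(H,\mathcal S)=P\mathcal S+\hat HP\mathcal K_j(H,\mathcal S)+\operatorname{span}\{PHg\}.$$
The result follows by induction. ∎

**Lemma 4.3.** *Let $x$ be the current iterate, and let $x-x_0$, $g$ and $v_1,\dots,v_b$ lie in $\mathcal K_j$. Consider a recursion*
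$$z_t=HPu_t,\qquad t=1,\dots,\nu.$$
*Here each $u_t$, $t\le\nu+1$, is a linear combination of $v_1,\dots,v_b,z_1,\dots,z_{t-1}$ whose coefficients are smooth functions of a parameter vector $\theta$. Assume that $\theta\mapsto Pu_{\nu+1}$ is a linear map onto $P\mathcal K_{j+\nu}$.*

*Then the minimizer $\bar x$ of $f$ over $x_0+\mathcal K_{j+\nu}$ can be reached by exact linesearches along directions $p^{(1)},\dots,p^{(\nu+1)}$ of the following form. For some $\theta$, each $p^{(t)}$ is a multiple of the current gradient plus the combination $u_t$, with $Hp^{(i)}$ in place of $z_i$. Each $p^{(t)}$ is a descent direction, or else it is zero and is skipped.*

*Proof.* Choose $\theta_0$ and $\xi_0$ such that $u_{\nu+1}+\xi_0g=\bar x-x$. For $(\varepsilon,\theta)$ near $(0,\theta_0)$, start from $x^{(1)}=x$ and define a perturbed recursion by
$$p^{(t)}=u_t+\xi_tg^{(t)},\qquad z_t=Hp^{(t)},\qquad x^{(t+1)}=x^{(t)}+\varepsilon p^{(t)},\qquad t=1,\dots,\nu.$$
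Here $g^{(t)}=\nabla f(x^{(t)})$, and $\xi_t$ solves
$$(g^{(t)})^Tp^{(t)}+\varepsilon(p^{(t)})^THp^{(t)}=0. \tag{11}$$
At $\varepsilon=0$, the derivative of the left-hand side with respect to $\xi_t$ is $\|g\|^2$. The implicit function theorem therefore defines $\xi_1,\dots,\xi_\nu$ successively as smooth functions of $(\varepsilon,\theta)$. For $\varepsilon=0$ we have $p^{(t)}=Pu_t$, which is the original recursion.

The smooth map
$$F(\varepsilon,\theta,\xi)=x^{(\nu+1)}+u_{\nu+1}+\xi g^{(\nu+1)}-\bar x$$
takes values in $\mathcal K_{j+\nu}$ and vanishes at $(0,\theta_0,\xi_0)$. By assumption, its derivative with respect to $(\theta,\xi)$ at that point maps onto $\mathcal K_{j+\nu}$. Hence $F=0$ has a solution for some $\varepsilon>0$.

For this solution, (11) shows that every nonzero $p^{(t)}$, $t\le\nu$, is a descent direction with exact steplength $\varepsilon$. The last direction is
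$$p^{(\nu+1)}=u_{\nu+1}+\xi g^{(\nu+1)}=\bar x-x^{(\nu+1)}.$$
If nonzero, it is a descent direction with exact steplength one. ∎

The next construction evaluates several Horner schemes at once, in the spirit of Paterson and Stockmeyer [13].

**Theorem 4.4.** *Let $m\ge7$ and $s=\lfloor(m-5)/2\rfloor$. There is a method with a window of length $m$ for which*
$$N\le r+4\lceil r/s\rceil$$
*on every problem.*

*Proof.* Put $\ell=\lceil r/s\rceil$. We may assume that no gradient vanishes before the last step described.

*First phase.* For $k<r$, take $p_k=-g_k$ if $k<s$, and otherwise
$$p_k=-g_k+\frac{\|g_k\|}{2\|g_{k-s}\|}g_{k-s}.$$
These are descent directions. Let $\mathcal S_i=\operatorname{span}\{g_k:\max(0,r-is)\le k\le r\}$. For $s\le k<r$, the vector $g_{k-s}$ is a combination of $g_k$ and $H^{-1}(g_{k+1}-g_k)$. Thus $\mathcal S_{i+1}\subseteq\mathcal S_i+H^{-1}\mathcal S_i$ for $i\ge1$, and
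$$\mathcal K_r=\mathcal S_\ell\subseteq\mathcal K_\ell(H^{-1},\mathcal S_1).$$
Multiplication by $H^{\ell-1}$ gives $\mathcal K_\ell(H,\mathcal S_1)=\mathcal K_r$.

Next take two steepest descent steps, so that $g=g_{r+2}$. Let $b=s+2$, and let $v_1,\dots,v_b$ be $Hp_{r-s},\dots,Hp_{r+1}$, where a negative index gives the zero vector. Put $\mathcal S=\operatorname{span}\{g,v_1,\dots,v_b\}$. By (3) and Lemma 4.2,
$$\mathcal K_\ell(\hat H,P\mathcal S)=P\mathcal K_r. \tag{12}$$

*Second phase.* We specify a recursion for Lemma 4.3, with $j=r$. Start from $y=0$ and perform $2\ell-1$ operations
$$y\leftarrow HP\Big(y+\sum_{l=1}^b\theta_{il}v_l\Big),\qquad i=0,\dots,2\ell-2.$$
After every $b$th such operation, unless it is the last, renew the $v_l$ by the operations $v_l\leftarrow HPv_l$, $l=1,\dots,b$. The total number of operations is $\nu\le4\ell-3$. Let $u_{\nu+1}$ be the final $y$. Then
$$Pu_{\nu+1}=\sum_{i=0}^{2\ell-2}\hat H^{\,2\ell-1-i+\lfloor i/b\rfloor}\hat s_i,$$
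where $\hat s_i$ depends linearly on $\theta_{i1},\dots,\theta_{ib}$ and ranges over $P\mathcal S$.

The exponents cover $2\ell-1-\lfloor(2\ell-2)/b\rfloor\ge\ell$ consecutive integers, and $\hat H$ is invertible on $P\mathcal K_r$. By (12), the map $\theta\mapsto Pu_{\nu+1}$ is onto $P\mathcal K_r$. Lemma 4.3 gives directions that reach $x_*$, and they are determined by the known action of $H$ on $\mathcal K_r$.

Because of the renewals, each direction uses only the current gradient and the latest $2b\le m-1$ products $Hp_k$. By (3), it is admissible. Finally, $N\le r+2+\nu+1\le r+4\ell$. ∎

**Corollary 4.5.** *Let $2\le m<n$. Every method with a window of length $m$ has $N\ge n+n/(3m)$ on almost every problem. Some such method has $N\le n+24n/m$ on every problem.*

*Proof.* Since $m<n$, Theorem 3.3(a) gives $d\ge1$, and hence $n\le3md$. For the upper bound, use Proposition 4.1 if $m\le8$. If $m\ge9$, then $s\ge m/5$, so $4\lceil r/s\rceil\le20n/m+4\le24n/m$. ∎

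This proves (2).

## 5. Advance knowledge and the rate of convergence

The proof of Theorem 3.3 uses that a method learns the problem as it runs. The next result shows that this is essential. For one of the patterns in Theorem 3.3(b), matrices that give no delay always exist.

**Proposition 5.1.** *Let $\mathcal A_i=\{0,1,2,i-1,i\}\cap\{0,\dots,i\}$. For every problem and every $k\le r$, there are matrices of the form (1), depending on the problem and on $k$, for which $x_k=x_k^{PCG}$.*

*Proof.* For $k\le2$, use the PCG directions. For $k\ge3$, take two steepest descent steps and let $\mathcal S=\operatorname{span}\{g_0,g_1,g_2\}=\mathcal K_3$. In Lemma 4.3, take $j=3$, $\nu=k-3$, $u_1=s_1$ and $u_t=z_{t-1}+s_t$ for $t\ge2$, with free parameters $s_t\in\mathcal S$. By Lemma 4.2, $Pu_{\nu+1}$ ranges over
$$\mathcal K_{k-2}(\hat H,P\mathcal S)=P\mathcal K_k.$$
Thus $x_k^{PCG}$ is reached by admissible directions in at most $k$ iterations. It cannot be reached sooner, since it lies outside $x_0+\mathcal K_{k-1}$. ∎

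With only the two latest gradients, the same holds to any prescribed accuracy. The proof uses three standard facts about Stiefel–Whitney classes $w_i$, with coefficients in $\mathbb Z/2$; see [9, Section 3.1] and [11, Section 4].

* The total class $w=1+w_1+w_2+\cdots$ is multiplicative under direct sums.
* A vector bundle of rank $l$ with a nowhere vanishing section has $w_l=0$.
* Let $\mathcal M'$ be the bundle of lines in a rank-two vector bundle over a compact manifold $\mathcal M$. The cohomology of $\mathcal M'$ is a free module over that of $\mathcal M$, with basis $1,w_1(\mathcal L)$, where $\mathcal L$ is the tautological line bundle.

**Theorem 5.2.** *Consider any problem and let $1\le k\le r$. There are nonzero directions*
$$p_0=-g_0,\qquad p_j\in\operatorname{span}\{g_j,Hp_{j-1}\},\quad j=1,\dots,k-1,$$
*for which exact linesearch, possibly with some zero steplengths, gives $x_k=x_k^{PCG}$. Consequently, for every $\eta>0$ there are problem-dependent matrices of the form (1), with a window of length two, for which $\|x_k-x_k^{PCG}\|<\eta$.*

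*Proof.* For $k\le2$, use PCG. Let $k\ge3$. The iterate $x_{j+1}$ depends continuously on $x_j$ and on the line $\mathcal L_j$ spanned by $p_j$.

For $1\le j<k$, we have $x_j\in x_0+\mathcal K_j$, so $g_j\ne0$. Also, $g_j^Tp_{j-1}=0$ and $p_{j-1}^THp_{j-1}>0$. Hence
$$\mathcal V_j=\operatorname{span}\{g_j\}\oplus H\mathcal L_{j-1}$$
is always a plane in $\mathcal K_{j+1}$.

Let $\mathcal M_j$ be the space of all choices $(\mathcal L_1,\dots,\mathcal L_j)$ with $\mathcal L_i\subset\mathcal V_i$, and let $\mathcal M_0$ be a point. Then $\mathcal V_j$ is a rank-two bundle over $\mathcal M_{j-1}$, and $\mathcal M_j$ is its bundle of lines. Put $\omega_j=w_1(\mathcal L_j)$, so that $\omega_0=0$. We omit pullbacks from the notation.

The first summand of $\mathcal V_j$ is trivial, so $w(\mathcal V_j)=1+\omega_{j-1}$. Over $\mathcal M_j$, the bundle $\mathcal V_j$ also splits into $\mathcal L_j$ and a complementary line bundle, whose class must be $\omega_j+\omega_{j-1}$. Since $w_2(\mathcal V_j)=0$, it follows that $\omega_j^2=\omega_j\omega_{j-1}$. Induction and the third fact give
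$$\omega_j^j=\omega_j\omega_{j-1}\cdots\omega_1\ne0,\qquad j\ge1.$$

Over $\mathcal M_{k-2}$, consider the quotient of the trivial bundle $\mathcal K_k$ by $\mathcal V_{k-1}$. It has rank $k-2$ and total class $(1+\omega_{k-2})^{-1}$. Its top class is therefore $\omega_{k-2}^{k-2}\ne0$, so every section has a zero.

Apply this to the section given by $x_k^{PCG}-x_{k-1}$. For some choice of lines, this nonzero vector lies in $\mathcal V_{k-1}$. Taking it as $p_{k-1}$ gives $x_k=x_k^{PCG}$.

Finally, exactly one line in each plane $\mathcal V_j$ is orthogonal to $g_j$. The choices with all steplengths nonzero are thus dense in $\mathcal M_{k-1}$. For these choices $\mathcal V_j=\operatorname{span}\{g_{j-1},g_j\}$, and each $p_j$ can be oriented as a descent direction. Lemma 2.1 and continuity give the last claim. ∎

The required knowledge can be gathered by short steps. This gives a method in the sense of Algorithm 1.

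**Theorem 5.3.** *Given $\kappa>1$ and $k\ge1$, there is a method with a window of length two with the following property. On every problem for which $M^{-1/2}HM^{-1/2}$ has condition number at most $\kappa$, it either terminates within $2k+1$ iterations or gives*
$$\|x_{2k+1}-x_*\|_H\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|x_0-x_*\|_H.$$

*Proof.* The rules below are invariant under scaling. We may thus assume that $\|x_0-x_*\|_H=1$ and that the eigenvalues of $H$ lie in $[1,\kappa]$. Let $\rho$ be the claimed bound and $\vartheta=(\kappa-1)/(\kappa+1)$. A number $\delta>0$, depending only on $\kappa$ and $k$, is chosen at the end.

Iteration $0$ is steepest descent, so $\|x_1-x_*\|_H\le\vartheta$. At iterations $j=1,\dots,k$, choose $p_j$ in the plane $\operatorname{span}\{g_{j-1},g_j\}$, with a nonzero coefficient of $g_j$, such that
$$0<-g_j^Tp_j<\delta\|g_j\|\|p_j\|.$$
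Each step has $H$-norm $|g_j^Tp_j|/\|p_j\|_H\le\delta\sqrt\kappa$. Hence $\|x_{k+1}-x_1\|_H\le k\delta\sqrt\kappa$.

The directions $p_0,\dots,p_k$ span $\mathcal K_{k+1}$, which contains $\mathcal K_k(H,\operatorname{span}\{g_1\})$. The method knows $H$ on this space. It can therefore select a path as in Theorem 5.2 that starts at $\bar x_0=x_1$ and ends at the $k$th PCG iterate from $x_1$, or at $x_*$ if PCG terminates sooner. Denote its points, gradients and lines by $\bar x_j$, $\bar g_j$ and $\bar{\mathcal L}_j$. By (4), there is a first $j_*\le k$ with $\|\bar x_{j_*}-x_*\|_H\le\rho\vartheta$.

The method now imitates this path from $x_{k+1}$. Iteration $k+1$ is steepest descent. At iteration $k+1+j$, it chooses a line in the span of the two latest gradients that is not orthogonal to the current gradient, and whose angle to $\bar{\mathcal L}_j$ is within $\delta$ of the smallest possible. When the path ends, it continues with steepest descent.

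For $j<j_*$, we have $\rho\vartheta\le\|\bar g_j\|\le\sqrt\kappa$. If also $j\ge1$ and $p$ spans $\bar{\mathcal L}_{j-1}$, then $p\perp\bar g_j$. The sine of the angle between $\bar g_j$ and $Hp$ is therefore at least
$$\frac{p^THp}{\|p\|\|Hp\|}\ge\frac1\kappa.$$
Near the path, the available plane is thus a Lipschitz function of the current point and the preceding line. The steepest descent line is a Lipschitz function of the point, and the next point is a Lipschitz function of the current point and line. The Lipschitz constants and the size of the neighborhood depend only on $\kappa$ and $k$.

By induction, $\|x_{k+1+j}-\bar x_j\|_H\le C\delta$ for $j\le j_*$ and all sufficiently small $\delta$, where $C=C(\kappa,k)$. Choose $\delta$ so that also $C\delta\le\rho(1-\vartheta)$. Then $\|x_{k+1+j_*}-x_*\|_H\le\rho$, and later steps do not increase the error. ∎

For a prescribed relative accuracy $\epsilon$, one gradient requires on the order of $\kappa\log(1/\epsilon)$ iterations in the worst case. With two gradients, $O(\sqrt\kappa\log(1/\epsilon))$ iterations suffice.

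## 6. Conclusion

Hessian approximations built from gradients alone can discard gradients and still give finite termination, without a correction of the right-hand side. With the $m$ latest gradients, $2\le m<n$, the necessary and sufficient number of extra iterations is of order $n/m$. With any selection rule and bounded memory, the number of extra iterations is unbounded on almost every problem as $n$ grows. A single stored search direction, as in [5, Theorem 4.4], removes the delay entirely.

Our constructions rely on exact arithmetic, and several use directions that are nearly orthogonal to the gradient. We make no claim about their behavior in finite precision. We have not determined the sharp constant in (2), whether the order in Theorem 3.3(c) is attained, or whether the zero steplengths in Theorem 5.2 can always be avoided.

## Appendix

The following count resembles the binomial bound for checkpointing of Griewank [8]. Intervals are sets of consecutive integers.

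**Lemma A.1.** *Let $\mathcal A_0,\dots,\mathcal A_{n-1}$ be as in Algorithm 1. If $\pi_q^h(n-1)<q+2h$ for $q=0,\dots,n-1$, then*
$$n\le2h\binom{m-1+h}{h}.$$

*Proof.* Say that a nonempty interval $[u,v]\subseteq[0,n-1]$ has *type* $(\mu,j)$, where $0\le j\le h$, if
$$|\mathcal A_k\cap[u,k]|\le\mu\quad\text{for all }k\in[u,v],\qquad\text{and}\qquad v\le\pi_u^{h-j}(n-1).$$
We show by induction on $\mu\ge1$ that such an interval has at most $2h\binom{\mu-1+j}{j}$ elements. The lemma then follows, since $[0,n-1]$ has type $(m,h)$.

Put $v_i=\pi_u^i(v)$. Then $v_j\le\pi_u^h(n-1)<u+2h$, so $[u,v_j]$ has at most $2h$ elements. The rest of $[u,v]$ is the union of the intervals
$$I_i=[v_{i+1}+1,v_i],\qquad i=0,\dots,j-1.$$

Suppose that $I_i$ is nonempty, and let $u'=v_{i+1}+1$. The index $v_{i+1}\ge u$ belongs to $\mathcal A_{v_i}$, and hence to $\mathcal A_k$ for every $k\in I_i$. Thus $|\mathcal A_k\cap[u',k]|\le\mu-1$ on $I_i$. Since $k\in\mathcal A_k$, this is impossible for $\mu=1$, which settles that case.

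For $\mu\ge2$, monotonicity gives
$$v_i\le\pi_u^{h-j+i}(n-1)\le\pi_{u'}^{h-j+i}(n-1),$$
so $I_i$ has type $(\mu-1,j-i)$. The number of elements of $[u,v]$ is therefore at most
$$2h+2h\sum_{l=1}^j\binom{\mu-2+l}{l}=2h\binom{\mu-1+j}{j}.\qquad∎$$
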